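# A Short Proof of the Regret Bound for Context-Adaptive Expert Selection, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tekin, Atan and van der Schaar proposed LEX, an algorithm by which cooperating clinics learn which expert should diagnose each patient. Their main theorem bounds its regret by $O(F_{\max}MN^{f_1(\alpha)}\log N)$, with an exponent below one that does not depend on the dimension of the context. We show that this statement is false for the algorithm as printed, whose regret can be linear even with two clinics and a single context. We amend the way in which samples are collected, and prove the same bound with the same parameters and the same benchmark. The proof uses two short lemmas in place of six, and its only outside tool is the Azuma–Hoeffding inequality. After retuning, it also gives a smaller exponent.**

***Index Terms*—Contextual bandits, distributed learning, expert selection, adaptive partitions, regret analysis.**

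## I. Introduction

The best expert for a patient depends on the patient's context, and may work at another clinic. The LEX algorithm of Tekin, Atan and van der Schaar [1] learns this assignment one context coordinate at a time. Its analysis is delicate because a clinic must estimate the accuracy of other clinics that are themselves still learning.

This paper gives a short proof of the regret bound in [1, Theorem 1]. **The bound is proved for an amended algorithm, because it is false for the printed one.** The amendments concern how training and exploration samples are collected. The partitions, control functions, parameters and exploitation rule are those of [1].

The contributions are: (i) a two-lemma proof of the bound (Theorem 1); (ii) a smaller exponent from the same proof (Corollary 1); (iii) a way to remove a condition on costs that the proof in [1] uses implicitly (Corollary 2); (iv) a counterexample to the printed statement for every $\alpha>0$ (Proposition 1).

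Section II reviews earlier work and Section III sets up the model. Section IV gives the algorithm and its analysis. Section V treats costs, Section VI shows why amendment is needed, and Section VII concludes. The lemmas and the proposition are proved in the appendices.

## II. Related Work

### A. Cooperative learning with contexts

The model and the algorithmic design are due to [1]. The division into training, exploration and exploitation comes from cooperative contextual bandits [2]. Learning one coordinate at a time appears in [3], and [4] learns relevant coordinates for a single learner. Adaptive partitions of a context space appear in [5]. We know of no earlier correction or second proof of [1, Theorem 1].

### B. Techniques of analysis

Working on a single high-probability event is standard [6]. Exploring independently of the context to obtain unbiased samples is also standard, as in Epoch-Greedy [7].

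The closest precedent for our treatment of a called clinic is the hierarchical bandit analysis of Kao, Wei and Subramanian [8]; see also [9]. They observe that the bias in a leader's sample mean is the average regret of its follower. We apply that idea inside each interval of the partition. Table I compares the resulting proof with the original.

| Task | Proof in [1] | This proof |
|---|---|---|
| Controlling the partition | depth bound, interval count, worst-case arrival order | one bound on sums of widths |
| Concentration | auxiliary i.i.d. processes | one Azuma–Hoeffding event |
| Mistakes of a called clinic | auxiliary events, Markov's inequality, a separate lemma | $\sum_{r<m}r^{-1/2}\le2\sqrt m$ |
| Number of lemmas | six | two |

TABLE I. COMPARISON OF THE TWO PROOFS.

## III. Problem Formulation

There are $M$ clinics. Clinic $j$ has a nonempty set $\mathcal F_j$ of at most $F_{\max}$ experts, and $\mathcal F$ is the disjoint union of these sets. Fix a clinic $i$, and let $\mathcal M_{-i}$ be the set of other clinics. The actions of clinic $i$ form the set $\mathcal K_i=\mathcal F_i\cup\mathcal M_{-i}$, and action $k$ costs $c_k\in[0,1]$.

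Patient $n$ of clinic $i$ has a context $\boldsymbol x(n)\in\mathcal X_1\times\dots\times\mathcal X_D\subseteq[0,1]^D$ and a health state. This pair is drawn from a fixed distribution, independently of the past. The clinic chooses an action $a(n)\in\mathcal K_i$. If the action is another clinic, that clinic chooses one of its own experts. We write $b(n)$ for the expert who makes the diagnosis.

The *outcome* is 1 if the diagnosis is correct and 0 otherwise. As in the analysis of [1], it is observed before the next patient arrives. Logarithms are natural.

### A. Contexts and accuracies

Let $\pi_f(\boldsymbol x)$ be the probability that expert $f$ is correct at context $\boldsymbol x$, and let $\boldsymbol X$ be a random context. The *marginal accuracies* of type $d$ for an expert $f$ and a clinic $j$ are

$$\pi_f^d(x^d):=\mathrm E[\pi_f(\boldsymbol X)\mid X^d=x^d],\qquad \pi_j^d(x^d):=\max_{f\in\mathcal F_j}\pi_f^d(x^d).$$

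For an expert or clinic $k$, put $g_k(\boldsymbol x):=\max_d\pi_k^d(x^d)$. Then $g_j=\max_{f\in\mathcal F_j}g_f$. The accuracy $\pi_j(\boldsymbol x)$ of clinic $j$ is defined as that of an expert attaining this maximum at $\boldsymbol x$.

*Definition 1:* **Similarity Property [1].** There are $L,\alpha,Z>0$ such that, for all experts $f,f'$, all types $d$ and all contexts,

$$|\pi_f^d(u)-\pi_f^d(v)|\le L|u-v|^\alpha, \tag{1}$$

$$\pi_f(\boldsymbol x)-\pi_{f'}(\boldsymbol x)\le Z\big(g_f(\boldsymbol x)-g_{f'}(\boldsymbol x)\big). \tag{2}$$

### B. The benchmark

At context $\boldsymbol x$, the benchmark takes an action $k^*\in\arg\max_{k\in\mathcal K_i}(g_k(\boldsymbol x)-c_k)$. The proof in [1, (A.5)] applies the Similarity Property to rewards net of costs. That is, at every context and for every $k\in\mathcal K_i$,

$$(\pi_{k^*}-c_{k^*})-(\pi_k-c_k)\le Z\big[(g_{k^*}-c_{k^*})-(g_k-c_k)\big]. \tag{3}$$

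This follows from (2) if $Z=1$ or if all costs are equal. We follow [1] in using (3) in Section IV, and dispense with it in Section V.

### C. The regret

The regret is $R_i(N):=\mathrm E\sum_{n\le N}\Delta(n)$, where

$$\Delta(n):=(\pi_{k^*}-c_{k^*})-(\pi_{b(n)}-c_{a(n)})\le2$$

is evaluated at $\boldsymbol x(n)$. In [1] the benchmark sum is written outside the expectation. That adds a centered sum of bounded i.i.d. terms, which is almost surely $O(\sqrt{N\log N})$ and affects none of our conclusions.

## IV. Learning the Relevant Contexts

### A. LEX and its amendment

**Partitions.** For each type $d$, clinic $i$ keeps a partition of $[0,1]$ into dyadic intervals, starting from $[0,1]$ itself. An interval of width $2^{-l}$ is halved once it has received at least $A2^{pl}$ patients, where $A,p>0$ are parameters. Let $C^d(n)$ be the current type-$d$ interval containing $x^d(n)$, and let $w_d(n)$ be its width. Intervals of different types are regarded as distinct.

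**Records.** Each interval $C$ has a *record* $(k,C)$ for every $k\in\mathcal F\cup\mathcal M_{-i}$. This is an initially empty list of outcomes, with length $T_{k,C}$ and mean $\hat\pi_{k,C}$ (zero if the list is empty). Clinic $i$ holds the records of its actions, and clinic $j$ holds those of its own experts. The counter $T^{\rm tr}_{j,C}$ counts training calls to $j$ on $C$. The estimate of $g_k$ for patient $n$ is

$$\hat g_k:=\max_d\hat\pi_{k,C^d(n)}.$$

**Tests.** The control functions are $D_1(n)=D_3(n)=n^z\log n$ and $D_2(n)=F_{\max}D_1(n)$, where $0<z<1$. They define three tests on an interval $C$:

- (a) some $f\in\mathcal F_i$ has $T_{f,C}\le D_1(n)$;
- (b) some $j\in\mathcal M_{-i}$ has $T^{\rm tr}_{j,C}\le F_{\max}D_1(n)$;
- (c) some $j\in\mathcal M_{-i}$ has $T_{j,C}\le D_1(n)$.

The printed LEX tries these tests in order on all $D$ intervals of the patient. According to the first that holds, it explores $f$, trains $j$ or explores $j$, and the type responsible is the *main type*. If none holds, it exploits. A called clinic is not told the phase. If it has experts with at most $D_1(n)$ entries on one of the patient's intervals, it explores one of them at random. Otherwise it uses an expert maximizing $\hat g_f$.

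We make two amendments.

- **(R1)** The main type is drawn at random, and only its interval is tested.
- **(R2)** A called clinic follows the caller's phase and main type, and keeps separate records for each caller.

Fig. 1 gives the resulting algorithm. As in [1], a caller never sees another clinic's experts or records.

> **Amended LEX, for patient $n$ of clinic $i$**
>
> 1. Draw $d(n)$ uniformly from $\{1,\dots,D\}$, independently of everything else. Set $C=C^{d(n)}(n)$.
> 2. If (a) holds on $C$, *explore* such an $f$ and append the outcome to $(f,C)$.
> 3. Else if (b) holds on $C$, *train* such a $j$ and increment $T^{\rm tr}_{j,C}$. Clinic $j$ uses an $f\in\mathcal F_j$ minimizing $T_{f,C}$ and appends the outcome to $(f,C)$.
> 4. Else if (c) holds on $C$, *explore* such a $j$. Clinic $j$ uses an $f\in\mathcal F_j$ maximizing $\hat\pi_{f,C}$. The outcome is appended to $(j,C)$ only.
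> 5. Else *exploit*: choose $k\in\mathcal K_i$ maximizing $\hat g_k-c_k$. If $k$ is a clinic, it uses an expert maximizing $\hat g_f$. Nothing is recorded.
> 6. Count the patient in each of its $D$ intervals, and halve those that are due.

Fig. 1. Pseudocode. Ties are broken in a fixed order or by independent randomization.

### B. Analysis of the regret

Call patient $n$ *ready* if none of the three tests holds on any of its $D$ intervals. A ready patient always reaches step 5. The first lemma will control both the number of intervals and the discretization error.

*Lemma 1:* **Sums of widths.** For every type $d$ and every $0<s<1+p$, uniformly over all context sequences,

$$\sum_{n\le N}w_d(n)^s=O\big(N^{1-s/(1+p)}\big).$$

*Proof:* See Appendix A-A. ■

The second lemma treats experts and clinics together.

*Lemma 2:* **Accuracy for ready patients.** Assume (1). Let $N\ge3$ and $\lambda:=\sqrt{6\log N}$. With probability at least $1-8DMF_{\max}/N$, for every ready patient $3\le n\le N$ and every $k\in\mathcal F\cup\mathcal M_{-i}$,

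$$|\hat g_k-g_k(\boldsymbol x(n))|\le\varepsilon_n:=L\max_dw_d(n)^\alpha+9\lambda n^{-z/2}.$$

*Proof:* See Appendix A-B. ■

*Theorem 1:* **Regret of amended LEX.** Assume (1)–(3). Let the clinics run amended LEX with $p=(3\alpha+\sqrt{9\alpha^2+8\alpha})/2$ and $z=2\alpha/p$. Then

$$R_i(N)=O\big(F_{\max}MN^{f_1(\alpha)}\log N\big),\qquad f_1(\alpha)=\frac{2+\alpha+\sqrt{9\alpha^2+8\alpha}}{2+3\alpha+\sqrt{9\alpha^2+8\alpha}}.$$

The implied constant depends only on $A,D,L,Z,\alpha$.

*Proof:* *Patients who are not ready.* An interval of type $d$ that has been halved has contributed at least $A$ to $\sum_nw_d(n)^p$. By Lemma 1 with $s=p$, only $O(N^{1/(1+p)})$ intervals of each type are created. By the tests, each interval accounts for at most $2MF_{\max}(D_1(N)+1)$ executions of steps 2–4.

Readiness does not depend on $d(n)$, so a patient who is not ready triggers one of these steps with conditional probability at least $1/D$. The expected number of such patients is therefore $O(D^2MF_{\max}N^{z+1/(1+p)}\log N)$. Each contributes at most 2 to the regret.

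*Ready patients.* Work on the event of Lemma 2, with $n\ge3$. Maximizing estimates that are accurate to within $\varepsilon_n$ loses at most $2\varepsilon_n$. By (3), the choice of action thus loses at most $2Z\varepsilon_n$ in reward. By (2), a called clinic's choice of expert loses at most another $2Z\varepsilon_n$. Hence $\Delta(n)\le4Z\varepsilon_n$, which we sum using Lemma 1 with $s=\alpha$.

The complementary event and the first two patients add at most $16DMF_{\max}+4$. Altogether, for any $p\ge\alpha$ and $0<z<1$,

$$R_i(N)=O\Big(D^2MF_{\max}N^{z+\frac1{1+p}}\log N+ZLD\,N^{1-\frac\alpha{1+p}}+ZN^{1-\frac z2}\sqrt{\log N}\Big). \tag{4}$$

The stated $p$ solves $p^2=3\alpha p+2\alpha$, so the first two exponents both equal $1-\alpha/(1+p)=f_1(\alpha)$. The third is $1-\alpha/p$, which is smaller. ■

The bound (4) does not need the restriction $z\ge2\alpha/p$ of [1], so all three exponents can be balanced.

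*Corollary 1:* **A smaller exponent.** Under (1)–(3), amended LEX with $p=3\alpha$ and $z=2\alpha/(1+3\alpha)$ satisfies

$$R_i(N)=O\big(F_{\max}MN^{(1+2\alpha)/(1+3\alpha)}\log N\big).$$

*Proof:* Substitute in (4). ■

*Remark 1:* For $\alpha=1$, this lowers the exponent from about $0.781$ to $3/4$. As in [1], the dimension affects only the constant. One of the two factors $D$ in the first term of (4) is the price of (R1).

## V. Discussion and Extension to Arbitrary Costs

Condition (3) does not follow from Definition 1. Let $D=2$, with $X^2$ constant and $X^1$ uniform on two points. Take two experts whose accuracies at these points are $(\frac12,1)$ and $(0,1)$. Their values of $g$ are $(\frac34,1)$ and $(\frac12,1)$, so (2) holds with $Z=2$. With costs $\frac14$ and $0$, the benchmark may choose the first expert at the first point. Then (3) reads $\frac14\le0$.

A rule for near-ties removes the need for (3), and requires no knowledge of $L$ or $Z$. Put

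$$\eta_n:=\max_dw_d(n)^\alpha\log n+63\,n^{-z/2}\sqrt{\log n}.$$

In step 5, call an action a *candidate* if $\hat g_k-c_k$ is within $\eta_n$ of its maximum, and choose a candidate with the largest $\hat g_k$.

*Corollary 2:* **The bound under Definition 1 alone.** With this rule, Theorem 1 holds for arbitrary costs without assumption (3).

*Proof:* Exchanging $f$ and $f'$ shows that (2) is an equality, and this equality extends to clinics by the definition of $\pi_j$. Marginals are averages, so $\sup|g_f-g_{f'}|\le\sup|\pi_f-\pi_{f'}|$. If $Z<1$, both sides of (2) must therefore vanish. Hence we may assume $Z\ge1$.

Patients with $n<\max(\sqrt N,e^{2L},3)$ contribute $O(\sqrt N)$, which is negligible since $f_1(\alpha)>2/3$. For the others, $\eta_n\ge2\varepsilon_n$. If such a patient is ready and the event of Lemma 2 holds, then $k^*$ is a candidate. The chosen action $a$ then satisfies

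$$g_{k^*}-g_a\le2\varepsilon_n,\qquad (g_{k^*}-c_{k^*})-(g_a-c_a)\le\eta_n+2\varepsilon_n.$$

Adding $Z-1$ times the first inequality to the second gives

$$(\pi_{k^*}-c_{k^*})-(\pi_a-c_a)\le\eta_n+2Z\varepsilon_n.$$

This replaces the only use of (3) in the proof of Theorem 1. The extra loss is $\sum_n\eta_n=O(N^{f_1(\alpha)}\log N)$ by Lemma 1. ■

## VI. Illustrative Counterexamples

### A. Linear regret of the printed algorithm

The argument in [1, Appendix A-C] presumes that a clinic is exploiting whenever another clinic explores it. However, the two clinics' exploration thresholds rise at the same moments, so the called clinic is often exploring too.

*Proposition 1:* **Failure of the printed statement.** For every $\alpha,A>0$, there is an instance with $D=1$, $M=2$ and zero costs that satisfies (1)–(3), on which the printed LEX with the parameters of Theorem 1 has $\limsup_N R_1(N)/N>0$.

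*Proof:* See Appendix B. ■

### B. Two further sources of bias

Synchronizing the phases does not remove all bias when $D>1$. In both examples below, $D=2$, $X^2$ is constant and all costs are zero.

*A called clinic should follow the main type.* Let $X^1$ be uniform on three points. Give clinic $j$ two experts with accuracies $(0,0.6,0.3)$ and $(0,0.3,0.6)$. Give clinic $i$ one expert with accuracies $(0.05,0.65,0.35)$. Then (2) holds with $Z=1$, and $\pi_j^2=0.3$.

Suppose that $j$ knows its experts perfectly and always maximizes $g_f$. Its answers have accuracies $(0,0.6,0.6)$, so even representative type-2 samples have mean $0.4$ rather than $0.3$. At the first point, clinic $i$ compares $0.4$ with $0.35$, calls $j$, and loses $0.05$. Step 4 of Fig. 1 prevents this.

*The main type should not depend on the context.* Let $X^1$ be uniform on two points, where an expert has accuracies $(0,1)$. Suppose that the type-2 interval and the first point's interval are under-explored, but the second point's interval is not. If the main type is drawn uniformly from the under-explored types, a type-2 entry has mean $2/3$, although the marginal accuracy is $1/2$. Rule (R1) prevents this.

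## VII. Conclusion

The regret bound of [1] fails for LEX as printed, but holds with the same parameters once sampling is amended. One sum of widths controls the partition, and one concentration event controls all experts and clinics. We have not addressed the confidence bounds or the experiments of [1].

## Appendix A: Proof of the Lemmas

### A. Proof of Lemma 1

There are $2^h$ dyadic intervals of width $2^{-h}$, and each receives at most $(A+1)2^{ph}$ patients. Summing over $h\le l$, at most $2(A+1)2^{(1+p)l}$ patients have $w_d(n)\ge2^{-l}$. So the $r$th largest of $w_d(1),\dots,w_d(N)$ is at most $(2(A+1)/r)^{1/(1+p)}$. Raise this to the power $s$ and sum over $r\le N$. ■

### B. Proof of Lemma 2

We use the Azuma–Hoeffding inequality [10]: if $\xi_1,\dots,\xi_m$ are martingale differences with $|\xi_r|\le1$, then $\mathrm P(|\sum_r\xi_r|>\lambda\sqrt m)\le2e^{-\lambda^2/2}$.

For a type-$d$ interval $C$ of positive probability, put

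$$q_{f,C}:=\mathrm E[\pi_f(\boldsymbol X)\mid X^d\in C],\qquad q_{j,C}:=\max_{f\in\mathcal F_j}q_{f,C}.$$

Since $q_{f,C}$ is an average of $\pi_f^d$ over $C$, (1) gives the following for experts, and hence also for clinics:

$$|q_{k,C^d(n)}-\pi_k^d(x^d(n))|\le Lw_d(n)^\alpha. \tag{A.1}$$

*Concentration.* Condition on the past, the main type $d$, the main interval $C$ and the tie-breaks. These determine whether an entry is made, in which record, and by which expert $f$. The context is then distributed as $\boldsymbol X$ given $X^d\in C$, so the entry has conditional mean $q_{f,C}$.

Label intervals by type and order of creation. At most $2ND$ labels are used for $N$ patients, each with at most $2MF_{\max}$ records. In each labelled record, the successive entries minus their conditional means are martingale differences, once padded with zeros after the last entry. Take a union bound over records and over $m\le N$, using $2e^{-\lambda^2/2}=2N^{-3}$. Except with probability $8DMF_{\max}/N$, the sum of the first $m$ entries of any record is within $\lambda\sqrt m$ of the sum of their conditional means. We work on this event.

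*Experts.* A record $(f,C)$ of length $m\ge1$ satisfies $|\hat\pi_{f,C}-q_{f,C}|\le\lambda/\sqrt m$.

*Clinics.* Suppose that entry $r+1$ of $(j,C)$ is made for patient $t$, where $r\ge1$. Test (c) holds for $j$ and test (b) fails, so

$$T^{\rm tr}_{j,C}>F_{\max}D_1(t)\ge F_{\max}r.$$

Training always extends a shortest record, so every expert of $j$ already has at least $r$ entries on $C$. The expert $f$ chosen in step 4 therefore satisfies $0\le q_{j,C}-q_{f,C}\le2\lambda/\sqrt r$. For the first entry this difference is at most 1. Hence a record $(j,C)$ of length $m\ge1$ satisfies

$$|\hat\pi_{j,C}-q_{j,C}|\le\frac1m\Big(\lambda\sqrt m+1+\sum_{r=1}^{m-1}\frac{2\lambda}{\sqrt r}\Big)\le\frac{6\lambda}{\sqrt m}.$$

*Ready patients.* If patient $n\ge3$ is ready, all three tests fail on each of its intervals. Every record on these intervals then has length at least $\lfloor D_1(n)\rfloor\ge n^z/2$. Its mean is thus within $6\sqrt2\,\lambda n^{-z/2}\le9\lambda n^{-z/2}$ of the corresponding $q_{k,C}$. Add (A.1) and take the maximum over $d$. ■

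## Appendix B: Proof of Proposition 1

*The instance.* Every patient has context 0. Put $\kappa:=(1-2^{-\alpha})/4$. Clinic 1 has one expert, who is correct independently with probability $1-\kappa/2$. Clinic 2 has $F_{\max}=11$ experts, of whom one is always correct and ten are always wrong. Accuracies are constant in the context, so (1)–(3) hold with $Z=1$. The benchmark for clinic 1 earns 1, and so $\Delta(n)\ge0$.

Both clinics halve the interval containing 0 at the same deterministic times. Let $(s,s']$ be the lifetime of one such interval. All limits below are taken as its level grows, so that $s'/s\to2^p$. Put $m(n):=\lfloor D_1(n)\rfloor+1$. A record is under-explored exactly when its length is less than $m(n)$. Call $t$ a *jump* if $m(t)>m(t-1)$.

*The schedule of clinic 1.* Clinic 1 trains or explores only $O(m(s'))=o(s)$ times in $(s,s']$, so it first exploits at some $t_0=s+o(s)$. Since $z<1$, both $m(n)$ and $\lfloor11D_1(n)\rfloor$ eventually increase in unit steps whose spacing tends to infinity. Every jump is also a step of the latter. Thus each jump after $t_0$ causes, on consecutive patients, at most one exploration of clinic 1's own expert, one training call, and one exploration of clinic 2.

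*The state of clinic 2.* Let $U_t$ be its set of under-explored experts at the start of a jump $t$. A record grows only in time slots that it begins under-explored. It then gains at most two entries, one from clinic 2's own patient and one from a call. So at the start of $t$, all lengths are at most $m(t-1)+1=m(t)$.

An expert outside $U_t$ therefore has length exactly $m(t)$, keeps that length until the next jump, and is under-explored then. Hence at least one of any two consecutive jumps has $|U_t|\ge6$.

After such a jump, clinic 2 makes at most four entries before it answers the exploration call: at most three for its own patients and one for the training call. At least two of its experts are still under-explored. It chooses among them uniformly, so clinic 1 records a zero with conditional probability at least $1/2$. The same argument applies if clinic 2 keeps separate records for calls.

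*The loss.* Let $2^{p/2}s\le n\le s'$. Since $pz=2\alpha$, we have $m(t_0)/m(n)\le2^{-\alpha}+o(1)$. So at least $(4\kappa-o(1))m(n)$ jumps lie between $t_0$ and $n-3$. At least half of them, up to rounding, have $|U_t|\ge6$.

By the Azuma–Hoeffding inequality, with probability $1-o(1)$, clinic 1's record of clinic 2 contains at least $(\kappa-o(1))m(n)$ zeros. Its length is at most $m(n)$, so its mean is at most $1-\kappa+o(1)$. Meanwhile, the mean for clinic 1's own expert tends to $1-\kappa/2$ in probability. Both statements are uniform over these $n$.

With probability $1-o(1)$, an exploitation at $n$ therefore selects clinic 1's own expert and loses $\kappa/2$. All but $o(s)$ of these patients are exploitations, so

$$R_1(s')\ge\frac\kappa2\big(1-2^{-p/2}-o(1)\big)\,s'.\qquad\blacksquare$$

## References

[1] C. Tekin, O. Atan, and M. van der Schaar, "Discover the expert: Context-adaptive expert selection for medical diagnosis," *IEEE Transactions on Emerging Topics in Computing*, 2015.

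[2] C. Tekin and M. van der Schaar, "Distributed online learning via cooperative contextual bandits," arXiv:1308.4568.

[3] C. Tekin and M. van der Schaar, "Decentralized online big data classification - a bandit framework," arXiv:1308.4565.

[4] C. Tekin and M. van der Schaar, "RELEAF: An algorithm for learning and exploiting relevance," arXiv:1502.01418.

[5] A. Slivkins, "Contextual bandits with similarity information," in *Proc. COLT*, 2011.

[6] A. Slivkins, "Introduction to multi-armed bandits," arXiv:1904.07272.

[7] J. Langford and T. Zhang, "The epoch-greedy algorithm for contextual multi-armed bandits," in *Proc. NIPS*, 2007.

[8] H. Kao, C.-Y. Wei, and V. Subramanian, "Decentralized cooperative reinforcement learning with hierarchical information structure," arXiv:2111.00781.

[9] A. Cutkosky, A. Das, and M. Purohit, "Upper confidence bounds for combining stochastic bandits," arXiv:2012.13115.

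[10] K. Azuma, "Weighted sums of certain dependent random variables," *Tôhoku Mathematical Journal*, vol. 19, pp. 357–367, 1967.
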